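# Equal Protection Without Groups: A Percolation Threshold for the Fractional Knapsack Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Grouped allocation for the fractional knapsack problem is meant to avoid ranking items whose attributes differ by at most a resolution $\delta$. It still ranks such items when they fall in different groups. We determine the cost of imposing its equal-protection axiom on every $\delta$-close pair. The resulting problem is NP-hard, but on random instances its loss has a sharp threshold.

Suppose the $n$ attributes are i.i.d. with a continuous positive density $f$ on $[0,1]^d$, $d\ge2$. Suppose also that values and costs are smooth and non-degenerate, ceilings are i.i.d. and independent of the attributes, the budget is proportional to $n$, and $n\delta^d\to\lambda>0$. The threshold for $\lambda$ is the critical intensity of continuum percolation, divided by the maximum of $f$ on the surface of marginal items. Below it, the least possible loss has order $n^{1-2/d}$. Above it, the loss has order $n$, even if a small multiple of $n^{1-1/d}$ items may be exempted.

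For uniform attributes, under a mild condition on the ceilings, we also find the exact limiting value per item. This includes $d=1$, where the scale is $\delta\asymp(\log n)/n$. An ascending rule that is strategy-proof in the ceilings comes arbitrarily close to this value.

## I. Motivation: Ranking Across Group Boundaries

An instance consists of $n$ items with values $v_i>0$, costs $w_i>0$ and ceilings $u_i\in(0,1]$, and a budget $0<C<\sum_iw_iu_i$. Write $\rho_i=v_i/w_i$ and
$$V^\star=\max\{v\cdot z:\ 0\le z\le u,\ w\cdot z\le C\}.$$
Dantzig's rule [2] attains $V^\star$ by filling items in order of decreasing ratio. Let $\nu^\star$ be the ratio at which it exhausts the budget. For a price $\nu\ge0$, put
$$\Lambda_\nu(z)=\sum_iw_i\bigl[(\rho_i-\nu)^+(u_i-z_i)+(\nu-\rho_i)^+z_i\bigr].$$
We use linear programming duality in the following standard form.

**Lemma 1 (Loss at a price).** Every feasible $z$ satisfies $V^\star-v\cdot z\ge\Lambda_{\nu^\star}(z)$. If also $w\cdot z=C$, then $V^\star-v\cdot z\le\Lambda_\nu(z)$ for every $\nu\ge0$.

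*Proof.* Let $U(\nu)=\nu C+\sum_iu_i(v_i-\nu w_i)^+$. Expanding gives
$$U(\nu)-v\cdot z=\Lambda_\nu(z)+\nu(C-w\cdot z).$$
Hence $U(\nu)\ge V^\star$, and substituting Dantzig's allocation shows that $U(\nu^\star)=V^\star$. Both claims follow. ∎

Chakraborty [1] gives each item an attribute $a_i$ in a metric space, and argues that items closer than the data resolution $\delta$ should not be ranked. The rule proposed there partitions the items into groups of radius $\delta$. Within a group it imposes *equal protection*: only its own ceiling can justify giving an item less than another. However, two arbitrarily close items in different groups may receive everything and nothing. We therefore drop the partition and keep the axiom.

**Definition 2 (Protected allocation).** Let $H$ be the graph joining items whose attributes are within distance $\delta$. An allocation $0\le z\le u$ is *protected* if $z_i<z_j$ implies $z_i=u_i$ for all adjacent $i,j$. Equivalently,
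$$z_i\ge\min\{u_i,z_j\}\qquad\text{for all adjacent }i,j.$$
Let $V^{\rm pr}$ be the largest value of a feasible protected allocation, and let $E=V^\star-V^{\rm pr}$. To *exempt* an item is to delete its edges from $H$.

If all ceilings are equal, protection makes $z$ constant on each component of $H$. Unequal ceilings change this. On a three-item path with ceilings $(1,\varepsilon,1)$, the allocation $(1,\varepsilon,\varepsilon)$ is protected. A low ceiling thus interrupts a chain of indistinguishable items. How large is $E$, and which rule attains it?

## II. The Spill Allocation Algorithm

For a height $h\ge0$, let $H(h)$ be the subgraph of $H$ induced by $\{i:u_i>h\}$. When $H$ is complete, the next statement reduces to the water-filling theorem of [1]. Its first part is a known fact about floodings of graphs [3], read upside down.

**Theorem 3 (Layered water-filling).** An allocation $0\le z\le u$ is protected if and only if, for every $h$, the set $\{i:z_i>h\}$ is a union of components of $H(h)$.

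Suppose $z$ is protected, $i$ and $j$ lie in one component of $H(h)$, and $\rho_i\ge\nu^\star+\gamma$, $\rho_j\le\nu^\star-\gamma$ for some $\gamma>0$. Then $i$ and $j$ together contribute at least $w_{\min}\gamma h$ to $\Lambda_{\nu^\star}(z)$.

*Proof.* If $z$ is protected and $z_j>h$, every neighbour $i$ with $u_i>h$ has $z_i\ge\min\{u_i,z_j\}>h$. Conversely, if $z_i<\min\{u_i,z_j\}$ on some edge, the stated property fails at $h=z_i$.

In the second part, $i$ and $j$ share a component at all heights up to $h$, so $\min\{z_i,h\}=\min\{z_j,h\}$. Thus $z_j\ge h$ or $z_j=z_i$. In both cases $(u_i-z_i)+z_j\ge h$. ∎

### A. Algorithm and complexity

Given a current allocation, a *pool* is a component of the subgraph of $H$ induced by the items below their ceilings. Its *top* is its largest ratio. A set of items is *wide* if two of its ratios differ by more than $\eta$, and *narrow* otherwise. To *raise* a pool is to increase all its members at equal speed until one reaches its ceiling.

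**Algorithm 1 (Spill rule, with parameters $\zeta\in[0,1]$ and $\eta\in(0,\infty]$).** Start from $z=0$ and stop the moment the budget is spent. Resolve all choices by least item index.

1. While some wide pool is below level $\zeta$, raise it, but not beyond $\zeta$.
2. While some narrow pool exists, raise the narrow pool with the highest top.
3. While some pool exists, raise the pool with the highest top.

The *plain* rule has $\eta=\infty$, so only Stage 2 acts.

**Theorem 4 (Correctness and complexity).** Algorithm 1 returns a protected allocation that spends $C$ and is coordinatewise non-decreasing in $C$. No item can increase $\min\{z_i,u_i\}$ by misreporting its ceiling. Given $H$ with $e$ edges, the algorithm takes $O(e+n\log n)$ operations.

*Proof.* By induction, each pool has a common level $h$ and is a component of $H(h)$. Indeed, raising it to $h'$ replaces it by the components of $H(h')$ that it contains. A neighbour of a pool member therefore lies in the pool or has ceiling at most $h$. This proves protection. The budget determines only when the increasing process stops.

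If item $i$ ends with $z_i<u_i$, the run never reached its ceiling. Any report above $z_i$ leaves the run unchanged, and any other report yields at most $z_i$.

The components of all the graphs $H(h)$ form a forest under inclusion. It has at most $n$ nodes, because a member of a node with least ceiling belongs to no smaller node. Insert the items by decreasing ceiling, merging smaller components into larger ones. This builds the forest in $O(e+n\log n)$ operations, with the total cost, extreme ratios and least index of each node. Each node is raised at most twice and is selected by a priority queue. One pass from the roots then recovers $z$. ∎

**Proposition 5 (Hardness).** Computing $V^{\rm pr}$ is NP-hard, even for attributes on a line.

*Proof.* Take a Subset Sum instance with positive integers $s_j$ and target $0<B<\sum_js_j$. Set $\delta=1$ and $C=2B$. At positions $3j$ and $3j+1$, place items with $(v,w,u)=(2s_j,s_j,1)$ and $(2s_j,2s_j,\frac12)$.

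The protected allocations of this pair are $(t,\min\{t,\frac12\})$ for $t\in[0,1]$. Its value minus $\frac32$ times its cost is $s_j(t/2-\min\{t,\frac12\})\le0$, with equality exactly when $t\in\{0,1\}$. A full pair costs $2s_j$. Hence $V^{\rm pr}\ge3B$ if and only if some subset sums to $B$. ∎

## III. Theoretical Guarantees

**Assumption 6 (Random instances).**

- The attributes are i.i.d. with a continuous density $f>0$ on the Euclidean cube $[0,1]^d$.
- We have $v_i=v(a_i)$ and $w_i=w(a_i)$ for positive $C^1$ functions $v,w$, and the gradient of $\rho=v/w$ never vanishes. Write $\bar v=\mathbb Ev_i$ and $\bar w=\mathbb Ew_i$.
- The ceilings are i.i.d. in $(0,1]$ and independent of the attributes. Write $p(h)=\mathbb P(u_i>h)$ and $\bar u=\mathbb Eu_i$.
- The budget is $C=cn$, with $0<c<\bar u\bar w$.
- Put $m(t)=\bar u\,\mathbb E[w_i\mathbf 1\{\rho_i\ge t\}]$, and let $\nu_0$ be the unique solution of $m(\nu_0)=c$. The *marginal surface* $S=\{\rho=\nu_0\}$ is the closure of its part in the open cube.

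The conditions on the gradient and on $S$ hold whenever $v$ and $w$ are affine and not proportional. Let $L$ be a Lipschitz constant of $\rho$. By the implicit function theorem, $\rho_i$ has a bounded density, and there is $\kappa_0>0$ with
$$|m(t)-c|\ge\kappa_0|t-\nu_0|\qquad\text{for }t\text{ near }\nu_0.\tag{1}$$

Constants may depend on the model but not on $n$. "With high probability" (whp) means with probability tending to one. The symbols $O_P$, $\Theta_P$ and $o_P$ denote orders in probability.

For $d\ge2$, take a Poisson process of intensity $s$ in $\mathbb R^d$ and join points within distance $1$. Let $\theta(s)$ be the probability that a point added at the origin lies in an infinite component, and let $\lambda_c=\inf\{s:\theta(s)>0\}$. We use three standard facts.

**P1** [4, 5, 6]. We have $0<\lambda_c<\infty$. The function $\theta$ is non-decreasing, is continuous away from $\lambda_c$, and tends to $1$. For $s<\lambda_c$, the origin's component reaches distance $r$ with probability exponentially small in $r$.

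**P2** (Penrose and Pisztora [7]; see also [5, Ch. 10]). Fix $s>\lambda_c$ and $0<\varepsilon<\frac12$, and restrict the process to a cube of side $\ell$. With probability $1-e^{-\Omega(\ell^{d-1})}$, exactly one component has more than $\varepsilon s\theta(s)\ell^d$ points, and its size is within a factor $1\pm\varepsilon$ of $s\theta(s)\ell^d$. We call it the *giant*.

**P3** (Poisson comparison, in any dimension). Fix $\varepsilon>0$ and a region on which $f_1\le f\le f_2$. Up to an event of probability $e^{-\Omega(n)}$, the vertices of $H(h)$ in this region can be coupled to contain a homogeneous Poisson process of any intensity at most $(1-\varepsilon)np(h)f_1$. Likewise, they can be coupled to lie inside one of any intensity at least $(1+\varepsilon)np(h)f_2$. To see this, draw a Poisson number of items with mean $(1\mp\varepsilon)n$, and then thin or add points.

**Theorem 7 (Threshold).** Under Assumption 6, let $d\ge2$ and $n\delta^d\to\lambda\in(0,\infty)$. Put
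$$\lambda^\star=\frac{\lambda_c}{\max_Sf}.$$

1. If $\lambda<\lambda^\star$, then $E=\Theta_P(n^{1-2/d})$, and the plain spill rule has a loss of this order.
2. If $\lambda>\lambda^\star$, there is $\kappa>0$ such that whp $E\ge\kappa n$. This remains true after exempting any $\kappa n^{1-1/d}$ items, chosen with full knowledge of the instance.
3. For every $\lambda$, exempting $O_P(n^{1-1/d})$ items suffices to make $E=0$.

*Proof.* Note that $n\delta\asymp\delta^{1-d}\asymp n^{1-1/d}$ and $n\delta^2\asymp n^{1-2/d}\ge1$.

*Locating the price.* Fix a large $\tau$ and set $t_\pm=\nu_0\pm\tau\delta$. The demand $D(t)=\sum_iw_iu_i\mathbf 1\{\rho_i\ge t\}$ has mean $nm(t)$ and variance $O(n)=O(n^2\delta^2)$. By (1) and Chebyshev's inequality, with probability $1-O(\tau^{-2})$,
$$D(t_-)\ge C+\tfrac12\kappa_0\tau n\delta,\qquad D(t_+)\le C-\tfrac12\kappa_0\tau n\delta.\tag{2}$$
On this event $\nu^\star\in[t_-,t_+]$. In particular, $\nu^\star\to\nu_0$ in probability.

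*Part 3.* If Dantzig's allocation violates protection on an edge, the two ratios lie weakly on opposite sides of $\nu^\star$. Under (2), both are then within $(\tau+L)\delta$ of $\nu_0$. The expected number of items in this range is $O(\tau n\delta)$. Exempt them all.

*Part 1, upper bound.* By compactness, there are $\varepsilon>0$ and $s<\lambda_c$ such that $\lambda f<s$ on the slab $\{|\rho-\nu_0|\le4\varepsilon\}$. For $|t-\nu_0|\le\varepsilon$, let $X(t)$ be the set of items with ratio below $t$ that are connected in $H$ to an item with ratio at least $t$.

Condition on $a_i$, and suppose that $r=t-\rho_i\in(0,\varepsilon]$. If $i\in X(t)$, some path from $i$ reaches distance $r/L$. For large $n$, the path stays in the slab up to the first vertex at least that far away. By P1 and P3,
$$\mathbb P(i\in X(t)\mid a_i)\le O\bigl(e^{-\Omega(r/\delta)}\bigr)+e^{-\Omega(n)}.$$
If a member of $X(t)$ has ratio below $t-\varepsilon$, its path contains a member with $r\in[\varepsilon/2,\varepsilon]$. This happens with probability at most $ne^{-\Omega(1/\delta)}$. Integrating against the bounded density of $\rho_i$ now gives, uniformly in $t$,
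$$\mathbb E|X(t)|=O(n\delta),\qquad \mathbb E\sum_{i\in X(t)}(t-\rho_i)=O(n\delta^2).\tag{3}$$

Let $z$ be the output of the plain rule, and let $\nu$ be the top of the last pool raised. Splitting a pool cannot increase a top, so the tops of the raised pools are non-increasing. Hence every item with ratio above $\nu$ is full, and every funded item with ratio below $\nu$ lies in $X(\nu)$.

Assume (2). Then $\nu\ge t_-$, since otherwise $D(t_-)\le C$. If $\nu>t_+$, then $C\le D(t_+)+w_{\max}|X(t_+)|$, which has probability $O(1/\tau)$ by (2), (3) and Markov's inequality. In the remaining case, Lemma 1 gives
$$V^\star-v\cdot z\le w_{\max}\sum_{i\in X(\nu)}(\nu-\rho_i)\le w_{\max}\Bigl[2\tau\delta\,\#\{i:t_-\le\rho_i\le t_+\}+\sum_{i\in X(t_-)}(2\tau\delta+t_--\rho_i)\Bigr].$$
By (3), the last expression has expectation $O(\tau^2n\delta^2)$. Since $\tau$ can be arbitrarily large, the loss is $O_P(n\delta^2)$.

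*Part 1, lower bound.* Take a point $x_0\in S$ in the open cube. After permuting and reflecting coordinates, $\partial_1\rho\ge\sigma>0$ near $x_0$. For fixed $t\in[t_-,t_+]$, there are $\Omega(\delta^{1-d})$ lines parallel to $e_1$, at mutual distance at least $\delta$, that cross $\{\rho=t\}$ near $x_0$.

At each crossing point $x$, take the two balls of radius $\sigma\delta/(8L)\le\delta/8$ centred at $x\pm\frac\delta4e_1$. All these balls are disjoint. Items in two paired balls are adjacent, and their ratios are at least $t+\sigma\delta/8$ and at most $t-\sigma\delta/8$ respectively.

Fix $h>0$ with $p(h)>0$. In the lower Poisson process of P3, each pair has both balls occupied with probability bounded away from zero, independently of the other pairs. So whp we obtain $\Omega(\delta^{1-d})$ disjoint edges of $H(h)$. This holds simultaneously for $O(\tau)$ values of $t$ forming a $(\sigma\delta/16)$-net of $[t_-,t_+]$.

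Under (2), use the value nearest to $\nu^\star$. Lemma 1 and Theorem 3, with $\gamma=\sigma\delta/16$, give $E=\Omega(\delta^{2-d})=\Omega(n\delta^2)$.

*Part 2.* Choose $x_0\in S$ in the open cube with $\lambda f(x_0)>\lambda_c$. Since $p(h)\to1$ as $h\downarrow0$, there are $h>0$, numbers $s>s'>\lambda_c$, and a cube $Q$ centred at $x_0$ on which $\lambda p(h)f>s$. For some $\gamma>0$, this cube contains subcubes $Q^\pm$ on which $\pm(\rho-\nu_0)\ge2\gamma$. By P3, whp the vertices of $H(h)$ contain a Poisson process $\Pi$ of intensity $s\delta^{-d}$ on $Q$.

Call a point set *bridged* if one of its components has at least $\kappa_1n$ points in each of $Q^+$ and $Q^-$. Adding points preserves this property. Form $\Pi'$ by keeping each point of $\Pi$ independently with probability $s'/s$, and apply P2 to $\Pi'$ in $Q^+$, $Q^-$ and $Q$. For small $\varepsilon$, the giants of both subcubes exceed the uniqueness cutoff for $Q$, so both lie in its giant. Hence there are $\kappa_1,\kappa_2>0$ with
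$$\mathbb P(\Pi'\text{ is not bridged})\le e^{-\kappa_2\delta^{1-d}}.$$

We now use the thinning argument of [8]. Suppose that deleting some set of at most $k$ points leaves $\Pi$ unbridged. Given $\Pi$, the thinning deletes that whole set with probability at least $(1-s'/s)^k$, and then $\Pi'$ is unbridged. Such a set therefore exists with probability at most
$$(1-s'/s)^{-k}e^{-\kappa_2\delta^{1-d}}.$$
This tends to zero if $k\le\kappa n^{1-1/d}$ and $\kappa$ is small.

Thus whp, whichever $k$ items are exempted, one component of what remains of $H(h)$ has $\kappa_1n$ items in each of $Q^\pm$. Also $|\nu^\star-\nu_0|\le\gamma$ whp. Pairing these items, Lemma 1 and Theorem 3 give $E\ge\kappa_1w_{\min}\gamma hn$. ∎

The endpoints of a maximal matching of violated edges meet every violated edge. So above the threshold, any allocation with loss $o(n)$, grouped or not, violates equal protection on $\Omega(n^{1-1/d})$ disjoint close pairs.

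We next compute the linear term of the loss for uniform attributes. We treat two regimes together:
$$f\equiv1,\qquad n\delta^d\to\lambda\ \ (d\ge2),\qquad \frac{n\delta}{\log n}\to\lambda\ \ (d=1),\qquad 0<\lambda<\infty.\tag{4}$$
For $d=1$, define $\lambda_c=1$ and $\theta(s)=\mathbf 1\{s>1\}$. Call a height $h\in[0,1]$ *regular* if $\lambda p(h)\ne\lambda_c$, and put $g(h)=\theta(\lambda p(h))$.

Take $\eta=1/\log n$, and let $W(h)$ be the union of the wide components of $H(h)$. These sets decrease as $h$ increases.

**Lemma 8 (Wide components).** Under Assumption 6 and (4), let $h$ be regular. All but $o_P(n)$ items of $W(h)$ lie in one component of $H(h)$. For every continuous $\varphi$,
$$\frac1n\sum_{i\in W(h)}\varphi(a_i)\to p(h)g(h)\int\varphi\qquad\text{in probability.}$$

*Proof.* Put $s=\lambda p(h)$. We may assume $s>0$.

Let $d\ge2$. Choose $s^-<s<s^+$, all on the same side of $\lambda_c$. By P3, sandwich the vertices of $H(h)$ between Poisson processes of intensities $s^\pm\delta^{-d}$. A wide component has more than $\eta/(L\delta)\to\infty$ items. The Mecke formula for the upper process therefore gives
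$$\mathbb E|W(h)|\le(s^+\theta(s^+)+o(1))\,\delta^{-d}.$$
This settles the case $s<\lambda_c$.

If $s>\lambda_c$, let $G$ be the giant of the lower process. Apply P2 to the unit cube and to each cell of a fixed grid. The giant of each cell lies in $G$ whp, and the sizes of these giants add up to $|G|-o_P(n)$. Thus $G$ is asymptotically uniformly distributed, with $(s^-\theta(s^-)+o_P(1))\delta^{-d}$ points. In particular it is wide whp, so $G\subseteq W(h)$ whp, and
$$\mathbb E|W(h)\setminus G|\le\bigl(s^+\theta(s^+)-s^-\theta(s^-)+o(1)\bigr)\delta^{-d}.$$
Letting $s^\pm\to s$ proves both claims.

Now let $d=1$. A gap longer than $\delta$ contains an empty interval of length $(1-\varepsilon)\delta$ starting at a multiple of $\varepsilon\delta$. Such an interval exists with probability at most $n^{1-(1-\varepsilon)s+o(1)}$. So for $s>1$, the graph $H(h)$ is connected and wide whp, and the law of large numbers applies.

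For $s<1$, a wide component must span one of $O(\log n)$ fixed intervals of length $\Theta(1/\log n)$. Each of these contains $n^{1-o(1)}$ disjoint closed intervals of length $\delta$. In the upper process of P3, the latter are empty independently, each with probability at least $n^{-s'}$ for some $s'<1$. Hence whp every fixed interval contains an empty one, and $W(h)=\emptyset$. ∎

Define
$$M(\zeta)=\int_0^\zeta p(h)g(h)\,dh,\qquad T(\zeta)=g(\zeta)\int_\zeta^1p(h)\,dh,\qquad R(\zeta)=\bar u-M(\zeta)-T(\zeta).$$
When the giant is filled to level $\zeta$, these are the capacities per item that must be funded, cannot be funded, and can be ranked freely. For $b\ge0$, set
$$\Phi(R,b)=\min_{\nu\ge0}\bigl\{\nu b+R\,\mathbb E(v_i-\nu w_i)^+\bigr\},\qquad \psi(\zeta,c)=\bar vM(\zeta)+\Phi\bigl(R(\zeta),\,c-\bar wM(\zeta)\bigr).$$

**Theorem 9 (Limiting value).** Under Assumption 6 and (4), suppose almost every height is regular. Then, in probability, $V^\star/n\to\Phi(\bar u,c)$ and
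$$\frac{V^{\rm pr}}n\to\Psi(c):=\sup\{\psi(\zeta,c):\ \zeta\text{ regular},\ \bar wM(\zeta)<c\}.$$
For each $\varepsilon>0$ there is a fixed $\zeta$ for which the spill rule with $\eta=1/\log n$ has value at least $V^{\rm pr}-\varepsilon n$ whp.

*Proof.* For regular $\zeta$, define a floor $x$ and a cap $y\ge x$ by
$$x_i=\int_0^\zeta\mathbf 1\{i\in W(h)\}\,dh,\qquad y_i=\begin{cases}\zeta,&i\in W(\zeta),\\u_i,&\text{otherwise.}\end{cases}$$
Lemma 8 and bounded convergence give $n^{-1}\sum_ix_i\varphi(a_i)\to M(\zeta)\int\varphi$.

The attributes and the set $\{i:u_i>\zeta\}$ determine $W(\zeta)$. Given these, the excesses $u_i-\zeta$ on that set are i.i.d. Hence $n^{-1}\sum_i(u_i-y_i)\varphi(a_i)\to T(\zeta)\int\varphi$.

Let $V_\zeta(c')$ be the maximum of $v\cdot z$ subject to $x\le z\le y$ and $w\cdot z\le c'n$. When this program is feasible, duality gives
$$V_\zeta(c')=v\cdot x+\min_{0\le\nu\le\rho_{\max}}\Bigl\{\nu(c'n-w\cdot x)+\sum_i(y_i-x_i)(v_i-\nu w_i)^+\Bigr\}.$$
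After division by $n$, the expression in braces is uniformly Lipschitz in $\nu$ and converges for each $\nu$. Therefore
$$V_\zeta(c')/n\to\psi(\zeta,c')\qquad\text{if }\bar wM(\zeta)<c'.\tag{5}$$
If $\bar wM(\zeta)>c'$, the program is infeasible whp. The same argument with $x=0$ and $y=u$ gives the limit of $V^\star/n$.

*Lower bound.* Suppose $\bar wM(\zeta)<c$. Then whp Stage 1 finishes within budget. It ends at $x$, and the wide pools that remain have union $W(\zeta)$. Stage 2 therefore ends at some $z$ with $x\le z\le y$. If $z=y$, its value is $V_\zeta(c)$.

Otherwise the budget is spent. Let $\nu$ be the top of the last pool raised. Then $z_i<y_i$ implies $\rho_i\le\nu$, and $z_i>x_i$ implies $\rho_i\ge\nu-\eta$. For every $z'$ feasible in the program,
$$v\cdot(z'-z)\le\sum_iw_i(\rho_i-\nu)(z_i'-z_i)\le\eta w_{\max}n.$$
By (5), the spill rule has value at least $n\psi(\zeta,c)-o_P(n)$.

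*Upper bound.* Fix a finite set of regular heights that contains $1$ and meets every subinterval of $[0,1]$ of length $\varepsilon$. At each such grid height, let $G(h)$ be a largest component in $W(h)$, or the empty set if there is none. By Lemma 8, the set $N=\bigcup_h(W(h)\setminus G(h))$ has $o_P(n)$ items.

Let $z$ be any feasible protected allocation. Let $\zeta$ be the lowest grid height such that $z_i\le\zeta$ throughout $G(\zeta)$; the height $1$ has this property. By Theorem 3, at every lower grid height $h$ we have $z_i>h$ throughout $G(h)$.

Take the floor and cap for this $\zeta$. Every $i\notin N$ satisfies
$$x_i-\varepsilon\le z_i\le y_i.$$
The right inequality follows from the choice of $\zeta$. For the left one, suppose $x_i>\varepsilon$ and take a grid height $h\in[x_i-\varepsilon,x_i)$. Then $h<\zeta$ and $i\in W(h)$, so $z_i>h$.

Now move each $z_i$ to the nearest point of $[x_i,y_i]$. The value falls by at most $v_{\max}|N|$, and the cost rises by at most $w_{\max}(\varepsilon n+|N|)$. So whp the program at $\zeta$ is feasible with $c'=c+2w_{\max}\varepsilon$. As the grid is finite, whp every height with this property has $\bar wM(\zeta)\le c'$. Hence (5) gives
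$$V^{\rm pr}\le n\Psi(c+3w_{\max}\varepsilon)+o_P(n).$$

It remains to show that $\Psi(c')\le\Psi(c)+\rho_{\max}(c'-c)$ for all $c'>c$. For heights with $\bar wM(\zeta)<c$, use that $\Phi(R,\cdot)$ is $\rho_{\max}$-Lipschitz. For a height with $c\le\bar wM(\zeta)<c'$,
$$\psi(\zeta,c')\le c\bar v/\bar w+\rho_{\max}(c'-c).$$
In this case $\Psi(c)\ge c\bar v/\bar w$, because $M$ is continuous and there are regular heights along which $\bar wM\uparrow c$. Letting $\varepsilon\downarrow0$ completes the proof. ∎

**Corollary 10 (Onset and saturation).** Under Assumption 6 and (4), let the ceilings be uniform on $(0,1]$ and let $d\ge2$. Write $e(\lambda)$ for the limit of $E/n$. Then $e(\lambda)=0$ for $\lambda\le\lambda_c$, and
$$e(\lambda)\sim\frac{\mathbb E(\nu_0w_i-v_i)^+}{\lambda_c}\int_{\lambda_c}^{\lambda}\theta(s)\,ds\qquad\text{as }\lambda\downarrow\lambda_c.$$
As $\lambda\to\infty$, the value $\Psi(c)$ tends to $c\bar v/\bar w$, the limiting value of water-filling all items as one group.

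*Proof.* For $\lambda\le\lambda_c$, we have $M(1)=T(1)=0$, so $\Psi(c)=\Phi(\bar u,c)$.

Let $\lambda>\lambda_c$, and put $A_+=\mathbb E(v_i-\nu_0w_i)^+$ and $A_-=\mathbb E(\nu_0w_i-v_i)^+$. Both are positive. The objective defining $\Phi(\bar u,c)$ has derivative $c-m(\nu)$, so its unique minimiser is $\nu_0$. Choosing $\nu=\nu_0$ in $\psi$ gives
$$\Phi(\bar u,c)-\psi(\zeta,c)\ge A_-M(\zeta)+A_+T(\zeta).$$

Let $h_c=1-\lambda_c/\lambda$. For $\zeta>h_c$, we have $M(\zeta)=M(1)$. For $\zeta<h_c$, we have $M(1)-M(\zeta)\le h_cg(\zeta)$ and $T(\zeta)\ge\frac12(1-h_c)^2g(\zeta)$. Hence $e(\lambda)\ge A_-M(1)$ once $h_c$ is small.

Conversely, take $\zeta=1$, so that $T=0$. By the envelope theorem, the function $M\mapsto\bar vM+\Phi(\bar u-M,c-\bar wM)$ has derivative $\bar v-A_+-\nu_0\bar w=-A_-$ at zero. Thus $e(\lambda)\sim A_-M(1)$. Finally, $M(1)=\lambda^{-2}\int_{\lambda_c}^\lambda s\theta(s)\,ds$.

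For the last claim, choose $\zeta_0<1$ with $\bar w\int_0^{\zeta_0}p>c$. For large $\lambda$ we have $\bar wM(\zeta_0)>c$, so $\Psi(c)\ge c\bar v/\bar w$ as in Theorem 9. Every admissible $\zeta$ is then below $\zeta_0$, and $R(\zeta)\le\bar u(1-g(\zeta_0))\to0$. Choosing $\nu=0$ gives $\psi(\zeta,c)\le c\bar v/\bar w+\bar vR(\zeta)$. ∎

## IV. Related Work

The closest work is [1], which supplies the model and the axiom, and bounds the loss when the axiom holds inside the cells of a partition. Water-filling is Sprumont's uniform rule [9], and the incentive argument in Theorem 4 is the usual one for that rule. Protection is a form of envy-freeness between neighbours, a notion studied for cake cutting in [10, 11]. It is also related to individual fairness [12], which lets the outcomes of close individuals differ in proportion to their distance. In mathematical morphology, protected allocations are the *razings* of $u$, the duals of floodings [3]. The forest in Theorem 4 is the component tree of that literature, where its construction by merging is standard [13]. The link between chains of close points and percolation comes from the analysis of single-linkage clustering [14, 15], and all our percolation inputs are from [4]–[8]. Lipschitz selection rules [16, 17] address a different requirement, since they compare the outputs on two nearby instances. To our knowledge, the loss of the best protected allocation under a budget has not been studied before.

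## V. Evaluation

We evaluate the theorems analytically on two families. No simulations are reported.

### A. Resolution in values and costs

Let $(v_i,w_i)$ be uniform on $[1,2]^2$ and serve as the attribute. Theorem 7 places the threshold at $\delta=\sqrt{\lambda_c/n}$. The numerical estimate $\lambda_c\approx1.44$ [18] makes this about $1.2/\sqrt n$. At any smaller multiple of $1/\sqrt n$, all close pairs can be protected at a *total* loss that is bounded in probability. At any larger multiple, a fixed fraction of the optimum is lost.

### B. Resolution in the ratios

Let $d=1$, $w\equiv1$ and $v(a)=1+a$, with uniform attributes and ceilings. Two items are then close exactly when their ratios differ by at most $\delta=\lambda(\log n)/n$. Let the budget cover a fraction $\alpha\in(0,1)$ of expected demand, so that $c=\alpha/2$.

Here $\Phi(R,b)=2b-b^2/(2R)$ for $0\le b\le R$. For $\lambda>1$, heights below $1-1/\lambda$ have $R=0$. Heights above it have $M=\frac12(1-\lambda^{-2})$ and $R=\frac12\lambda^{-2}$. Water-filling all items yields $3c/2$ per item. By Theorem 9, the share of Dantzig's advantage over this baseline that survives protection is
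$$\frac{\Psi(c)-3c/2}{\Phi(\frac12,c)-3c/2}=\min\Bigl\{1,\ \Bigl(1-\frac{1-\alpha}{\alpha}(\lambda^2-1)\Bigr)^+\Bigr\}.$$
For $\alpha=\frac12$ this gives:

| $\lambda$ | $\le1$ | $1.1$ | $1.2$ | $1.3$ | $\ge\sqrt2$ |
|---|---|---|---|---|---|
| Share retained | 100% | 79% | 56% | 31% | 0% |

In this example, coarsening the resolution by a factor of $\sqrt2$ removes the whole limiting benefit of ranking.

## VI. Summary

On the random instances of Assumption 6 with $d\ge2$, the cost of protecting every close pair depends on whether the items percolate somewhere on the marginal surface. Below the threshold, the plain spill rule attains the optimal order of loss, $n^{1-2/d}$. Above it the loss is linear, and the number of exemptions needed to remove it has order $n^{1-1/d}$. In the uniform setting of Theorem 9, it is asymptotically optimal to fill the giant component to a suitable level and rank the small components that break away from it. We have not determined the order of the loss at the threshold itself, and we do not claim that the spill rule is continuous in the data.
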